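# Full-Matrix AdaGrad Learns at Most Two Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact gradients, the preconditioner of full-matrix AdaGrad is known to converge to a positive-definite matrix $\Gamma$. We ask what this matrix looks like when the learning rate $\eta$ is small. The trace of $\Gamma^{-1}$ is then of order $1/\eta$, and we show that at most two eigenvalues have that order. This holds for every strongly convex $C^3$ objective, in every dimension and from every initial point. The corresponding line or plane is determined by the gradient and Hessian at the initial point, and every gradient of the run lies within $o(1)$ of it. The same data determine a power law in $\eta$ for each remaining eigenvalue. The proof combines a Lyapunov function for the rescaled dynamics with a conservation law for the preconditioner.

## 1 Introduction

AdaGrad [6, 13] multiplies each gradient by the inverse square root of the accumulated gradient outer products. Its full-matrix version is the model for many practical preconditioners because it can, in principle, assign a separate step-size to every direction.

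In their study of saddle points, Antonakopoulos et al. [2] proved that with exact gradients the preconditioner converges to a positive-definite matrix $\Gamma$. They use $\Gamma$ to linearize the method near a critical point, and positivity is all they need. But $\Gamma$ is also the record of what the method has learned about the objective, which suggests a further question:

*How many directions does the limit preconditioner learn?*

For a small learning rate $\eta$, the trace of $\Gamma^{-1}$ is of order $1/\eta$, so we count the eigenvalues of that order. One might expect all $d$ of them to qualify, since the gradients along a generic gradient flow span $\mathbb R^d$. Theorem 2 shows that on strongly convex objectives the count is always one or two. The preconditioner steers the iterates so that their gradients stay near a fixed line or plane.

**Related work.** Besançon and Le [3] prove convergence of the iterates and summability of the squared gradients under generalized smoothness. Gratton and Toint [9] give a unified non-convex convergence theory. Results of this kind bound the size of the accumulated matrix but do not describe its shape. Vaswani et al. [17] show that on linear models the full-matrix iterates stay in the span of the data.

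For diagonal AdaGrad on separable data, the limit preconditioner determines the implicit bias [10, 15]. Cohen et al. [4] describe the stationary diagonal preconditioner of RMSProp at the edge of stability. Low-rank implementations of full-matrix AdaGrad are developed in [1, 7], the latter motivated by spectral decay observed in experiments. We know of no earlier proof that the dynamics force a universal bound on the rank.

**Comparison of techniques.** A run lasts about $\eta^{-2}$ steps. On that time scale the initial accumulator vanishes, so the limiting differential equation is singular at time zero. The shape of $\Gamma$ is decided inside this singularity, between steps $\eta^{-1}$ and $\eta^{-2}$. Two difficulties arise.

- This range becomes infinitely long in logarithmic time. We pass to similarity variables and find a Lyapunov function there, as Giga and Kohn [8] do for parabolic blow-up.
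- The eigenvalues of the preconditioner separate exponentially in logarithmic time, and Grönwall's inequality loses too much. We instead use a quantity that is conserved when the rescaled velocity is constant. The eigenvalues then move as in a Ruijsenaars–Schneider system [16], and we sort their velocities in the manner of Moser [14]. A relative energy estimate in the spirit of [5] closes the argument.

## 2 Setup and preliminaries

### 2.1 Setup

Let $d\ge2$ and let $f\in C^3(\mathbb R^d)$ be strongly convex, with minimizer $x^*$. Fix $x_0\ne x^*$ and $\delta_0>0$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Throughout, $\eta$ is sufficiently small and $\ell=\log(1/\eta)$. Positive constants $c,C$ may depend on $f,x_0,\delta_0$, but not on $\eta$ or time.

### 2.2 Algorithm and problem

With $g_t=\nabla f(x_t)$, the method is

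$$x_{t+1}=x_t-\eta\,\Gamma_tg_t,\qquad \Gamma_t=G_t^{-1/2},\qquad G_t=\delta_0^2I+\sum_{i=0}^tg_ig_i^\top .\tag{AdaFull}$$

The version in [2] has $\eta=1$. Applied to $y\mapsto f(\eta y)/\eta$ from $x_0/\eta$, it produces the same matrices $\Gamma_t$. Small $\eta$ therefore corresponds to taking $\delta_0$ large relative to the smoothness constant, as is done there. We study $\Gamma=\lim_t\Gamma_t$ as $\eta\to0$, and put

$$H_t=G_t^{1/2},\qquad z_t=\Gamma_tg_t,\qquad q_t=g_t\cdot z_t .$$

The method commutes with orthogonal changes of coordinates. Multiplying $f$ and $\delta_0$ by the same constant does not change its iterates. We may thus assume $g_0=e_1$ and write

$$\nabla^2f(x_0)=\begin{pmatrix}*&b^\top\\ b&B\end{pmatrix},\qquad v=-B^{-1}b,\qquad n=d-1 .$$

The vector $\nabla^2f(x_0)^{-1}g_0$ is a positive multiple of $(1,v)$. Its angle $\vartheta$ with $g_0$ satisfies $\tan\vartheta=|v|$.

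### 2.3 Technical preliminaries

**Rank-one updates.** With $G_{-1}=\delta_0^2I$, we have the standard relations (cf. [6, 11])

$$\det G_{t-1}=(1-|z_t|^2)\det G_t,\qquad q_t\le2(\operatorname{tr}H_t-\operatorname{tr}H_{t-1})\le\frac{q_t}{\sqrt{1-|z_t|^2}}.\tag{1}$$

The inequalities follow from concavity of $\operatorname{tr}G^{1/2}$, the bound $G_{t-1}\succcurlyeq(1-|z_t|^2)G_t$, and the Löwner–Heinz inequality.

**Schur multipliers.** Let $K\succ0$ be $n\times n$, with eigenvalues $k_1\ge\dots\ge k_n$. If $n=1$, set $k_2=0$. For a function $\varphi(k,l)$, the operator $\varphi_K$ multiplies the $(i,j)$ entry of a matrix, in an eigenbasis of $K$, by $\varphi(k_i,k_j)$.

We denote by $\mathcal P_K$ and $\mathcal M_K$ the operators with symbols $l/(k+l)$ and $kl/(k+l)$. The operator $\mathcal M_K$ is positive definite, and $Y=\mathcal M_KX$ is the unique solution of $K^{-1}Y+YK^{-1}=X$. For symmetric $X$, the matrix $A=\mathcal P_KX=K^{-1}\mathcal M_KX$ satisfies

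$$A+A^\top=X,\qquad KA=A^\top K.\tag{2}$$

**Exterior powers.** We have $\|\wedge^jK\|=k_1\cdots k_j$. Let $X^{(j)}$ be the derivative of $\wedge^j(I+\tau X)$ at $\tau=0$. Then $K'=KN$ implies $(\wedge^jK)'=(\wedge^jK)N^{(j)}$. We compare positive-definite matrices by

$$D(K,\bar K)=\max_{1\le j\le n}\frac{\|\wedge^jK-\wedge^j\bar K\|}{\|\wedge^j\bar K\|}.$$

If $D\le1/2$, ratios of consecutive products give $k_i/\bar k_i=1+O(D)$ and $k_i\asymp\bar k_i$ for every $i$, however small these eigenvalues are.

## 3 Analysis and results

The argument has three parts:

- After $\tau\eta^{-2}$ steps, for any fixed $\tau>0$, the preconditioner changes only by a bounded factor.
- Before that time, the rescaled dynamics are a perturbation of an autonomous system whose matrix variable tends to rank at most one.
- The true dynamics follow this system throughout the relevant range of times.

Proofs are in the appendices.

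### 3.1 Stabilization of the preconditioner

**Proposition 1.** *The following hold for small $\eta$.*

1. *The iterates converge to $x^*$, and $G_t$ converges to $G_\infty=\Gamma^{-2}$. Moreover,*
$$\sum_t|z_t|^2\le C\ell,\qquad 2\eta\operatorname{tr}\Gamma^{-1}=f(x_0)-f(x^*)+O(\eta\ell).$$
2. *For all $t$, $|z_t|^2\le C/\sqrt{t+1}$ and $\sum_{i\ge t}|z_i|^2\le C/(\eta\sqrt{t+1})$.*
3. *If $t+1\ge\tau\eta^{-2}$, then $G_t\preccurlyeq G_\infty\preccurlyeq C_\tau G_t$.*

### 3.2 Local structure of the dynamics

Let $x(t)$ and $g(t)$ be the piecewise linear interpolations of $x_t$ and $g_t$. Define $\alpha,\omega,S$ by the block factorization

$$G(t):=\delta_0^2I+\tfrac12g_0g_0^\top+\int_0^tgg^\top=T\begin{pmatrix}\alpha&0\\0&S\end{pmatrix}T^\top,\qquad T=\begin{pmatrix}1&0\\ \omega&I\end{pmatrix}.\tag{3}$$

Write $g(t)=(a,e)\in\mathbb R\times\mathbb R^n$ and $r=e-a\omega$. The scalar $\alpha$ accounts for the direction of the first gradient, and the Schur complement $S$ accounts for all the others. Our similarity variables are

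$$s=\log(\eta t),\qquad R=\frac r{\eta\sqrt t},\qquad K=\frac{S^{1/2}}{\eta t},\qquad Z=K^{-1}R .$$

Primes denote $d/ds$. These variables approximately solve the *model system*

$$R'=-B(Z-v)-\tfrac32R,\qquad (K^2)'=RR^\top-2K^2.\tag{M}$$

With $W=ZZ^\top$ and $N=K^{-1}K'$, the second equation has the equivalent forms

$$K^{-1}K'+K'K^{-1}=W-2I,\qquad K'=\mathcal M_K(W-2I),\qquad N=\mathcal P_KW-I.\tag{4}$$

In terms of $S=e^{2s}K^2$, system (M) reads

$$R'=-b-\tfrac32R-e^sBS^{-1/2}R,\qquad S'=e^{2s}RR^\top.\tag{5}$$

By the contraction principle on a half-line, (5) has a unique solution with $R$ bounded and $S\to\delta_0^2I$ as $s\to-\infty$. It is global because $S\succcurlyeq\delta_0^2I$. We call it the *model solution* and mark it with bars. It does not depend on $\eta$, and changing $\delta_0$ only translates $(\bar R,\bar K)$ in time.

Put $\varepsilon(s)=\eta^{1/4}+\max_{0\le t'\le t}|x(t')-x_0|$.

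**Proposition 2.** *For $s\ge-\ell/2$, and as long as $\varepsilon(s)\le c$:*

1. *We have $\frac12G_{\lfloor t\rfloor}\preccurlyeq G(t)\preccurlyeq2G_{\lfloor t\rfloor}$, and*
$$\alpha=(1+O(\varepsilon))t,\qquad|\omega|\le C\varepsilon,\qquad|dx/ds|\le Ce^{(s-\ell)/2}(1+|Z|).$$
2. *The second equation of (M) holds exactly. The first holds with an additional term $\pi$ satisfying $|\pi|\le C\varepsilon(1+|Z|+|R|)$.*

*Moreover, at each fixed time $s_1$, we have $\varepsilon\le2\eta^{1/4}$ and $|R-\bar R|+|K-\bar K|\le\eta^{1/4-o(1)}$ as $\eta\to0$.*

### 3.3 AdaGrad learns at most two directions

The model system has the Lyapunov function

$$\mathcal L=R^\top K^{-1}R+2\operatorname{tr}K+\tfrac32R^\top B^{-1}R-2v\cdot R.\tag{6}$$

Its dissipation measures how far $W$ is from $2I$ in the directions where $K$ is large. A rank-one matrix cannot be close to $2I$ on a plane, so only one such direction can survive.

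**Theorem 1.** *On $[0,\infty)$, the functions $\bar R,\bar K,\bar Z$ are bounded, $\bar k_2\in L^1$, $\bar Z'\in L^2$, and $\bar K'\to0$. There is a $C^1$ function $Z_*$ with $Z_*'\in L^1$ and $\bar Z-Z_*\in L^2$. Both $\bar Z$ and $Z_*$ converge to the same limit $Z_\infty$. Exactly one of the following holds:*

- **(I)** *$\bar K\to0$ and $Z_\infty=v$.*
- **(II)** *$\bar K\to k_\infty w_\infty w_\infty^\top$, where $k_\infty>0$, $|w_\infty|=1$ and $Z_\infty\cdot w_\infty=\sqrt2$.*

We must still rule out that a small eigenvalue, disturbed by the error $\pi$, grows back during a time interval of length $\ell$. When $Z$ is constant, (4) conserves $N$, so that $K(s)=K(0)e^{sN}$. The next two results exploit this conservation law.

**Proposition 3.** *The limits $\nu_j=\lim_{s\to\infty}s^{-1}\log\bar k_j(s)$ exist and lie in $[-1,0]$. For every $\gamma>0$, every $j$, and $0\le\tau\le s$,*

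$$\big\|\wedge^j\big(\bar K(\tau)^{-1}\bar K(s)\big)\big\|\le C_\gamma e^{\gamma(s-\tau)}\frac{\|\wedge^j\bar K(s)\|}{\|\wedge^j\bar K(\tau)\|}.\tag{7}$$

**Proposition 4.** *There are constants $s_1,s_2\ge0$ such that, for small $\eta$,*

$$D(K(s),\bar K(s))+\varepsilon(s)\le Ce^{(s-\ell)/5}\qquad\text{for }s_1\le s\le\ell-s_2 .$$

Together, these statements give our main result.

**Theorem 2.** *Let $f\in C^3(\mathbb R^d)$ be strongly convex, $x_0\ne x^*$ and $\delta_0>0$. There are a subspace $V\ni\nabla f(x_0)$ of dimension one or two, and exponents $1=p_1\ge p_2\ge\dots\ge p_d\ge0$, such that the following hold as $\eta\to0$.*

1. *The matrices $\eta\Gamma^{-1}$ are bounded. Every limit point has range exactly $V$ and trace $\frac12(f(x_0)-f(x^*))$. In particular, $\lambda_3(\Gamma^{-1})=o(1/\eta)$ when $d\ge3$.*
2. *$\sup_{t\ge0}\operatorname{dist}(\nabla f(x_t),V)\to0$.*
3. *$\lambda_j(\Gamma^{-1})=\eta^{-p_j+o(1)}$ for $j=1,\dots,d$.*

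*The subspace and the exponents depend only on $\nabla f(x_0)$ and $\nabla^2f(x_0)$. If $\tan^2\vartheta\le2$, then $\dim V=1$. If $\nabla^2f(x_0)$ has $d'$ distinct eigenvalues and $\tan^2\vartheta>2(d'-1)$, then $\dim V=2$.*

*Remark 1.* Take $f(x)=\frac12x^\top\operatorname{diag}(1,50,100)\,x$ and $x_0=(10,1,1)$. Here $\tan^2\vartheta\approx19.6>4$. The trajectory of (AdaFull) therefore approaches a plane through the minimizer, but no line through it. The gradient flow from the same point lies in no plane.

### 3.4 Comparison with related results

The stabilization theorem of [2] says that $\Gamma^{-1}$ is finite for each fixed learning rate. Theorem 2 identifies its leading eigenspace and the growth exponent of every eigenvalue as that rate decreases. It needs no assumption on the condition number and excludes no null set of initial points. We do not use the saddle-avoidance theorem of [2].

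The confinement to the span of the data in [17] holds because the objective has no gradients outside that span. Here $\nabla f$ maps onto $\mathbb R^d$, and the confinement is produced by the algorithm. It also differs from the low rank in [1, 7], which is imposed by a window or a sketch.

## 4 Concluding remarks

At small learning rates, the leading part of AdaGrad's accumulated matrix consists of the first gradient direction and at most one other direction, both fixed by the objective near the initial point.

The result is asymptotic, and we give no explicit bound on how small $\eta$ must be. When $\dim V=2$, we identify the range and trace of the limit points of $\eta\Gamma^{-1}$, but do not prove that there is only one. For $2<\tan^2\vartheta\le2(d'-1)$, the dimension of $V$ is decided by whether $\mathcal L$ becomes negative along the model solution, and we have no closed-form test for this. Negative curvature and gradient noise are left open.

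## References

[1] Agarwal, N., Bullins, B., Chen, X., Hazan, E., Singh, K., Zhang, C., and Zhang, Y. Efficient full-matrix adaptive regularization. *ICML*, 2019.

[2] Antonakopoulos, K., Mertikopoulos, P., Piliouras, G., and Wang, X. AdaGrad avoids saddle points. *ICML*, 2022.

[3] Besançon, M. and Le, T. Q. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

[4] Cohen, J. M., Damian, A., Talwalkar, A., Kolter, J. Z., and Lee, J. D. Understanding optimization in deep learning with central flows. arXiv:2410.24206, 2024.

[5] Dafermos, C. M. The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.*, 70, 1979.

[6] Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[7] Feinberg, V., Chen, X., Sun, Y. J., Anil, R., and Hazan, E. Sketchy: Memory-efficient adaptive regularization with frequent directions. *NeurIPS*, 2023.

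[8] Giga, Y. and Kohn, R. V. Asymptotically self-similar blow-up of semilinear heat equations. *Comm. Pure Appl. Math.*, 38, 1985.

[9] Gratton, S. and Toint, Ph. L. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423, 2026.

[10] Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[11] Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[12] Li, R.-C. Relative perturbation bounds for the unitary polar factor. *BIT*, 37, 1997.

[13] McMahan, H. B. and Streeter, M. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

[14] Moser, J. Finitely many mass points on the line under the influence of an exponential potential – an integrable system. *Lecture Notes in Physics*, 38, 1975.

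[15] Qian, Q. and Qian, X. The implicit bias of AdaGrad on separable data. *NeurIPS*, 2019.

[16] Ruijsenaars, S. N. M. and Schneider, H. A new class of integrable systems and its relation to solitons. *Annals of Physics*, 170, 1986.

[17] Vaswani, S., Babanezhad, R., Gallego-Posada, J., Mishkin, A., Lacoste-Julien, S., and Le Roux, N. To each optimizer a norm, to each norm its generalization. arXiv:2006.06821, 2020.

## A Proof of Proposition 1

The set $\{f\le f(x_0)\}$ is compact. On its unit neighborhood, the first three derivatives of $f$ are bounded and $\mu I\preccurlyeq\nabla^2f\preccurlyeq LI$. Since $|z_t|<1$ and $|z_t|^2\le q_t/\delta_0$, Taylor's formula gives, inductively,

$$f(x_t)-f(x_{t+1})=(1+O(\eta))\,\eta q_t.\tag{A.1}$$

Thus the iterates stay in the sublevel set and $\sum q_t\le C/\eta$. Also, $|z_t|^2\le|g_t|^2/(\delta_0^2+|g_t|^2)\le1-c$, so (1) gives $\operatorname{tr}H_t\le C/\eta$. Hence $G_t$ converges, $g_t\to0$ and $x_t\to x^*$.

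The determinant identity gives $\sum|z_t|^2\le\log\det(G_\infty/\delta_0^2)\le C\ell$. As $q_t\le C$, summing the inequalities in (1) yields $2\operatorname{tr}\Gamma^{-1}=\sum q_t+O(\ell)$. With (A.1), this proves part 1.

Next, $g_{t+1}=g_t-\eta F_tz_t$, where $F_t$ is the average Hessian along the step. Since $\Gamma_{t+1}\preccurlyeq\Gamma_t$,

$$q_{t+1}\le g_{t+1}^\top\Gamma_tg_{t+1}\le q_t-\big(2\eta\mu-\eta^2L^2/\delta_0\big)|z_t|^2\le q_t-\eta\mu|z_t|^2.$$

Therefore $(t+1)q_t\le\sum_{i\le t}q_i\le2\operatorname{tr}H_t\le C\sqrt{t+1}$, and $\sum_{i\ge t}|z_i|^2\le q_t/(\eta\mu)$. This proves part 2.

Finally, all eigenvalues of $G_t^{-1}G_\infty$ are at least one. By (1) and part 2, their product is at most $\exp(C/\sqrt\tau)$. This proves part 3. ∎

## B Proof of Proposition 2

**Step 1: interpolation.** Here $t\ge\eta^{-1/2}$. Put $m=\lfloor t\rfloor$. Integrating the linear interpolation gives

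$$G(t)-G_m=-\tfrac12g_mg_m^\top-\tfrac16\sum_{i<m}(g_{i+1}-g_i)(g_{i+1}-g_i)^\top+\int_m^tgg^\top .$$

On $[m,m+1]$ we have $\Gamma_mg(t)=z_m+O(\eta|z_m|)$. By Proposition 1,

$$\|\Gamma_mG(t)\Gamma_m-I\|\le C(|z_m|^2+\eta^2\ell)\le C\eta^{1/4}.$$

Let $H=G(t)^{1/2}$. Use an eigenbasis of $H$ for rows and one of $H_m$ for columns. Applying $|y-1|\le|y-1/y|$, valid for $y>0$, entry by entry gives

$$|H^{-1}H_m-I|\le|H^{-1}H_m-HH_m^{-1}|=|H^{-1}H_m(I-\Gamma_mG(t)\Gamma_m)|\le C\eta^{1/4}.$$

Thus $z:=H^{-1}g(t)$ satisfies $z_m=z+O(\eta^{1/4}|z|)$. With dots denoting $d/dt$,

$$\dot g=-\eta F_mz_m=-\eta\nabla^2f(x_0)z+O(\eta\varepsilon|z|).\tag{B.1}$$

**Step 2: block reduction.** We have $a=1+O(\varepsilon)$ and $e=O(\varepsilon)$ up to time $t$. Hence $\alpha=(1+O(\varepsilon))t$ and $\omega=\alpha^{-1}\int_0^tae=O(\varepsilon)$.

Put $E=\operatorname{diag}(\sqrt\alpha,S^{1/2})$. By (3), $U=H^{-1}TE$ is orthogonal. From $HU=TE$ and $UE=HT^{-\top}$ we obtain

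$$H(U-I)+(U-I)E=(T-I)E+H(T^{-\top}-I).$$

In eigenbases of $H$ and $E$, each entry of $U-I$ is therefore a convex combination of the corresponding entries of $T-I$ and $T^{-\top}-I$. So $|U-I|\le C|\omega|$, a bound of the type proved in [12]. Consequently,

$$z=U\big(a/\sqrt\alpha,\ S^{-1/2}r\big)=t^{-1/2}\big[(1,Z)+O(\varepsilon(1+|Z|))\big].\tag{B.2}$$

Since $dx/ds=-\eta tz_m$ and $\eta\sqrt t=e^{(s-\ell)/2}$, part 1 follows.

Differentiating (3) gives $\dot\alpha=a^2$, $\dot\omega=ar/\alpha$, and

$$\dot S=rr^\top,\qquad\dot r=\dot e-\dot a\,\omega-a^2r/\alpha .$$

The first identity is the second equation of (M). Inserting (B.1) and (B.2) in the other gives

$$R'+\tfrac12R=-b-BZ-R+O\big(\varepsilon(1+|Z|+|R|)\big),$$

which proves part 2.

**Step 3: the initial layer.** In this step constants may depend on $s_1$. Cauchy–Schwarz and Proposition 1 give $|x(t)-x_0|\le C\eta\sqrt{t\ell}$. For $s\le s_1$ it follows that $\varepsilon\le2\eta^{1/4}$ and $|r|\le C\eta\sqrt{t\ell}$. Since $S\succcurlyeq\delta_0^2I$, we get $|R|+|Z|\le C\sqrt\ell$.

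At $s_0=-\ell/2$, both $S$ and $\bar S$ equal $\delta_0^2I+O(\eta\ell)$. The map $S\mapsto S^{-1/2}$ is Lipschitz on $S\succcurlyeq\delta_0^2I$. By variation of constants in (5), $u=|R-\bar R|+|S-\bar S|$ satisfies

$$u(s)\le C\sqrt\ell\Big(e^{-3(s-s_0)/2}+\eta^{1/4}+\int_{s_0}^se^\tau u(\tau)\,d\tau\Big),\qquad s_0\le s\le s_1 .$$

Since $\int_{s_0}^\infty e^\tau e^{-3(\tau-s_0)/2}d\tau=2\sqrt\eta$, Grönwall's inequality gives $u(s_1)\le\eta^{1/4}e^{C\sqrt\ell}$. ∎

## C Proof of Theorem 1

We drop the bars and work on $s\ge0$.

**Step 1: dissipation.** Put $J=K'K^{-1}K'$ and $\mathcal D=R'^\top B^{-1}R'+\operatorname{tr}J$. By (M) and (4),

$$\mathcal L'=(2Z+3B^{-1}R-2v)\cdot R'-\langle W-2I,K'\rangle=-2\mathcal D .$$

The function $\mathcal L$ is bounded below, and its sublevel sets are bounded in $(R,K)$. So $R$ and $K$ are bounded, $\mathcal D\in L^1$, and $R',K'\in L^2$.

In an eigenbasis of $K$,

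$$\operatorname{tr}J=\frac12\sum_{i,j}\frac{k_ik_j}{k_i+k_j}(W-2I)_{ij}^2\ \ge\ \max\Big\{k_2,\ \frac{k_1}4(Z_1^2-2)^2\Big\}.\tag{C.1}$$

For the first bound, the leading $2\times2$ block of $W-2I$ has $-2$ as an eigenvalue, and the weights on that block are at least $k_2/2$. Hence $k_2\in L^1$.

**Step 2: $Z$ is bounded.** The first equation of (M) says

$$Z=v-\tfrac32B^{-1}R-B^{-1}R'.\tag{C.2}$$

Thus $\int_s^{s+1}|Z|^2\le C$. Also,

$$Z'=-K^{-1}B(Z-v)-(N+\tfrac32I)Z,\qquad|N|\le C(1+|Z|^2).$$

Let $u=1+(Z-v)^\top B(Z-v)$. The first term of $Z'$ contributes nonpositively to $u'$, so $(\log u)'\le C(1+|Z|^2)$. Every unit interval contains a point where $u\le C$. Therefore $Z$ is bounded, and so are $N$, $K'$, $R'$ and $\mathcal D$. In particular, $k_2$ is Lipschitz and tends to zero.

**Step 3: $Z'\in L^2$.** Differentiating (4) gives $K''=J+\mathcal M_KW'$. Put $E=Z'^\top KZ'$. From $R''=K''Z+2K'Z'+KZ''$ we obtain

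$$E'=2Z'\cdot R''-\langle W',\mathcal M_KW'\rangle-\langle W',J\rangle-3Z'^\top K'Z'.$$

Here $R''=-BZ'-\frac32R'$, $|R'|+|J|\le C\sqrt{\mathcal D}$, and $|Z'^\top K'Z'|\le\sqrt{E\mathcal D}\,|Z'|$. Hence

$$E'\le-c|Z'|^2+C\mathcal D(1+E).$$

Since $\mathcal D\in L^1$, $E$ is bounded and $Z'\in L^2$. Now $R''$ and $K''$ lie in $L^2$, as do $R'$ and $K'$. Thus $R',K'\to0$.

**Step 4: the dichotomy.** By (4), $2\operatorname{tr}K'=R\cdot Z-2\operatorname{tr}K$. Combining this with (M) gives

$$\big(R^\top B^{-1}R+2\operatorname{tr}K\big)'=-\mathcal L-\tfrac32R^\top B^{-1}R.\tag{C.3}$$

Suppose first that $\mathcal L\ge0$ at all times. Then (C.3) gives $R\in L^2$, so $R\to0$. By (C.2), $Z-v\in L^2$ and $Z\to v$. Also, $2\operatorname{tr}K=R\cdot Z-2\operatorname{tr}K'\to0$. This is case (I), with $Z_*=v$.

Otherwise $\mathcal L\le-c$ eventually. By (6), $|R|$ is then bounded below, and so is $k_1$ because $Z$ is bounded. For large $s$, the top eigenvalue is simple and has a $C^1$ unit eigenvector $w$. By (4), $|w'|\le Ck_2$, so $w'\in L^1$ and $w$ converges.

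Since $R=k_1Z_1w+O(k_2)$, we may choose the sign of $w$ so that $Z_1=Z\cdot w\ge c$ eventually. Then (C.1) gives $Z_1-\sqrt2\in L^2$. Taking the inner product of (C.2) with $w$ shows that

$$\tfrac32k_1Z_1-\frac{v\cdot w-\sqrt2}{w^\top B^{-1}w}\in L^2 .$$

Substituting back into (C.2), we find $Z-Z_*\in L^2$ for

$$Z_*=v-\frac{v\cdot w-\sqrt2}{w^\top B^{-1}w}\,B^{-1}w,$$

extended in a $C^1$ way to earlier times. This function satisfies $Z_*'\in L^1$ and $Z_*\cdot w=\sqrt2$. The difference $Z-Z_*$ is uniformly continuous, so it tends to zero. Finally, $R$ converges by (C.2), and hence so does $k_1=R\cdot w/Z_1$. This is case (II). ∎

## D Proof of Proposition 3

**Step 1: the conservation law.** Let $K$ be any solution of (4), driven by any continuous $W$. Put $W_\infty=Z_\infty Z_\infty^\top$ and $A=\mathcal P_KW_\infty-I$. By (2), $A'$ is antisymmetric. Differentiating $KA=A^\top K$ then gives $KA'+A'K=K[A,N]$. Therefore

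$$N=A+\mathcal P_K(W-W_\infty),\qquad A'=\mathcal Q_K(W-W_\infty),\tag{D.1}$$

where $\mathcal Q_KX=(\mathrm{Id}-\mathcal P_K)[\mathcal P_KW_\infty,\mathcal P_KX]$.

We now specialize to the model solution and drop the bars. Theorem 1 gives $N-A\to0$ and $A'\to0$.

**Step 2: growth rates.** Fix $j$ and write $\mathbf K=\wedge^jK$. If $KX$ is symmetric, so is $\hat X=K^{1/2}XK^{-1/2}$. For such matrices define

$$\langle X\rangle=\frac{\operatorname{tr}(\mathbf KX^{(j)})}{\operatorname{tr}\mathbf K},\qquad\operatorname{Cov}(X,Y)=\frac{\operatorname{tr}(\mathbf KX^{(j)}Y^{(j)})}{\operatorname{tr}\mathbf K}-\langle X\rangle\langle Y\rangle .$$

Replacing $X,Y$ by $\hat X,\hat Y$ does not change these traces. So Cov is symmetric, positive semidefinite and bounded by $C|\hat X||\hat Y|$. Note also that $X=\mathcal P_KY$ implies $|\hat X|\le|Y|/2$.

Let $A_*=\mathcal P_K(Z_*Z_*^\top)-I$ and $\beta_j=\langle A_*\rangle$, with $\beta_0=0$. Only the symmetric part of $A_*'$ contributes to $\operatorname{tr}(\mathbf K(A_*')^{(j)})$, and that part is $\frac12(Z_*Z_*^\top)'$. Hence

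$$\beta_j'=\operatorname{Cov}(N,A_*)+O(|Z_*'|)\ \ge\ \tfrac12\operatorname{Cov}(A_*,A_*)-C|Z-Z_*|^2-C|Z_*'|.$$

The function $\beta_j$ is bounded and the negative terms are integrable. Thus $\beta_j$ has a limit $\beta_j^\infty$, and $\operatorname{Cov}(A_*,A_*)\in L^1$. Furthermore,

$$(\log\operatorname{tr}\mathbf K)'=\langle N\rangle\to\beta_j^\infty.\tag{D.2}$$

Since $\operatorname{tr}\mathbf K\asymp k_1\cdots k_j$, the limit $\nu_j$ exists and equals $\beta_j^\infty-\beta_{j-1}^\infty$. The ordering of the $k_j$ forces $\nu_1\ge\dots\ge\nu_n$. The bounds $\delta_0e^{-s}\le k_j\le C$ give $\nu_j\in[-1,0]$.

**Step 3: the spectrum of $A_*$.** Work in an ordered eigenbasis $w_1,\dots,w_n$ of $K$. The vector $w_1\wedge\dots\wedge w_j$ carries at least a fraction $\binom nj^{-1}$ of $\operatorname{tr}\mathbf K$. Therefore

$$\operatorname{Cov}(A_*,A_*)\ge c\,\big|(\hat A_*^{(j)}-\beta_j)\,w_1\wedge\dots\wedge w_j\big|^2=c\Big[\Big(\sum_{i\le j}(\hat A_*)_{ii}-\beta_j\Big)^2+\sum_{i\le j<l}(\hat A_*)_{il}^2\Big].$$

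Using all $j$, we see that $|\hat A_*-\operatorname{diag}(\beta_i-\beta_{i-1})|\in L^2$. As $\tau\to\infty$, each interval $[\tau,\tau+1]$ thus contains a time $\sigma$ at which the eigenvalues of $A_*(\sigma)$ are $\nu_i+o(1)$. Because the $\nu_i$ are ordered, the largest eigenvalue of $A_*(\sigma)^{(j)}$ is $\beta_j^\infty+o(1)$.

**Step 4: the propagator.** Fix $h\ge1$. By Step 1 and $A-A_*\to0$, we have $N=A_*(\sigma)+o(1)$ uniformly on $[\tau,\tau+h]$. Hence

$$\wedge^j\big(K(\tau)^{-1}K(\tau+h)\big)=\exp\big(hA_*(\sigma)^{(j)}\big)+o(1).$$

The matrices $A_*$ are bounded. By Schur triangularization, this exponential has norm at most $C(1+h)^{2^n}e^{h(\beta_j^\infty+o(1))}$, with $C$ independent of $h$. For $h$ large in terms of $\gamma$, the left side therefore has norm at most $e^{h(\beta_j^\infty+\gamma/2)}$ for all large $\tau$.

Multiplying over consecutive windows, and using that $N$ is bounded, we bound the left side of (7) by $C_\gamma e^{(\beta_j^\infty+\gamma/2)(s-\tau)}$. By (D.2), $\|\mathbf K(s)\|/\|\mathbf K(\tau)\|\ge c_\gamma e^{(\beta_j^\infty-\gamma/2)(s-\tau)}$. This proves (7). ∎

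## E Proof of Proposition 4

Let $\varrho(k,l)=1-e^{-|\log(k/l)|}$. This is a metric on $(0,\infty)$, comparable to $\min\{1,|\log(k/l)|\}$.

**Lemma E.1.** *Suppose $D=D(K,\bar K)\le1/2$. Let $\Sigma$ contain both spectra, and let $\varphi$ be $M$-Lipschitz on $\Sigma\times\Sigma$ in each variable with respect to $\varrho$. Then $\|\varphi_K-\varphi_{\bar K}\|\le CMD$.*

*Proof.* Let $w_i,\bar w_i$ be ordered orthonormal eigenbases. Between the bases $w_iw_j^\top$ and $\bar w_l\bar w_m^\top$, the operator $\varphi_K-\varphi_{\bar K}$ has entries

$$\big(\varphi(k_i,k_j)-\varphi(\bar k_l,\bar k_m)\big)(w_i\cdot\bar w_l)(w_j\cdot\bar w_m).$$

It suffices to show that $\varrho(k_i,\bar k_l)|w_i\cdot\bar w_l|\le CD$. We know that $\varrho(k_i,\bar k_i)\le CD$. By the triangle inequality, it remains to bound $\varrho(\bar k_j,\bar k_{j+1})|w_i\cdot\bar w_l|$ when $\min(i,l)\le j<\max(i,l)$.

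Put $\xi=w_1\wedge\dots\wedge w_j$, define $\bar\xi$ likewise, and let $\bar{\mathbf K}=\wedge^j\bar K$. Then $|(\bar{\mathbf K}-\|\bar{\mathbf K}\|)\xi|\le2D\|\bar{\mathbf K}\|$. The relative gap below the top eigenvalue of $\bar{\mathbf K}$ is $\varrho(\bar k_j,\bar k_{j+1})$, so

$$\varrho(\bar k_j,\bar k_{j+1})\sin\angle(\xi,\bar\xi)\le2D.$$

This sine is at least the sine of the largest principal angle between the two leading $j$-dimensional subspaces. The latter is at least $|w_i\cdot\bar w_l|$. ∎

In particular, $\mathcal P_K$ and $\mathcal Q_K$ are bounded and differ from their barred versions by $O(D)$.

**Step 1: setting.** Write $\Delta$ for a true quantity minus its model counterpart, and $\theta=\Delta Z$. We choose small constants $c_0$ and $\kappa$, then $s_1$ and $s_2$, and finally take $\eta$ small. The constants $c,C$ below do not depend on these choices.

Let $P$ and $\bar P$ be the spectral projectors of $K$ and $\bar K$ onto eigenvalues larger than $\kappa$. By Theorem 1, we can choose $s_1\ge0$ so that, on $[s_1,\infty)$,

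$$|\bar Z-Z_\infty|\le\kappa,\qquad|\bar K'|\le\kappa,\qquad\|\bar Z'\|_{L^2(s_1,\infty)}\le\kappa .$$

In case (I), we also require $\bar k_1\le\kappa/2$. In case (II), we require $\bar k_2\le\kappa/2$, $|\bar k_1-k_\infty|\le\kappa$ and $|\bar Z^\top\bar P\bar Z-2|\le\kappa$.

Define

$$\mathcal E=\theta^\top K\theta+\tfrac32\Delta R^\top B^{-1}\Delta R,\qquad\Theta(s)^2=\mathcal E(s)+\int_{s_1}^s|\theta|^2,\qquad\psi(s)=e^{(s-\ell)/5}.$$

Let $A$ be as in (D.1). By Proposition 2, each of $D,\Theta,\varepsilon,|\Delta P|,|\Delta A|$ is at most $\psi$ at time $s_1$. Let $[s_1,s_*]$ be the maximal subinterval of $[s_1,\ell-s_2]$ on which $D,\Theta,\varepsilon\le c_0$. We work on this interval.

There $K$ is bounded, so $|\pi|\le C\varepsilon(1+|\theta|)$. Integrating the bound on $dx/ds$ and using $\int|\theta|^2\le1$ gives

$$\varepsilon(s)\le2\eta^{1/4}+Ce^{(s-\ell)/2}\le C\psi(s).\tag{E.1}$$

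**Step 2: small eigenvalues have a small effect.** In case (I), both spectra lie in $\Sigma=(0,\kappa]$ and $P=\bar P=0$. In case (II), they lie in $\Sigma=(0,\kappa]\cup[k_\infty/2,2k_\infty]$ and both projectors have rank one. Lemma E.1 gives $|\Delta P|\le CD$.

Consider the symbols

$$k\,\mathbf 1_{k\le\kappa},\qquad\frac{kl}{k+l}\,\mathbf 1_{\min(k,l)\le\kappa},\qquad\frac{kl}{|k^2-l^2|}\,\mathbf 1_{\min(k,l)\le\kappa<\max(k,l)}.$$

On each rectangle of $\Sigma\times\Sigma$, these functions and their derivatives in $\log k$ and $\log l$ are $O(\kappa)$. The rectangles are separated in $\varrho$. So Lemma E.1 applies with $M=C\kappa$.

Put $\chi=|\Delta P|+\kappa D$. The first symbol, applied to $I$, gives $(I-P)K$. The second gives the operator $X\mapsto\mathcal M_KX-\frac12KPXP$. By (4), the third, applied to $W$, gives $P'$. We conclude, respectively, that

$$|(I-P)\Delta K|\le C\chi,\qquad|(\mathcal M_K-\mathcal M_{\bar K})(\bar W-2I)|\le C\chi,\qquad|\Delta P'|\le C\kappa(|\Delta W|+D).\tag{E.2}$$

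For the middle bound in case (II), we used $KP(\bar W-2I)P=(\bar Z^\top P\bar Z-2)KP$ and $|\bar Z^\top\bar P\bar Z-2|\le\kappa$.

**Step 3: relative energy.** Put $y=\theta+\frac32B^{-1}\Delta R$, so that $\Delta R'=-By+\pi$. Using $K\theta=\Delta R-\Delta K\bar Z$ and $\Delta W=\theta\bar Z^\top+\bar Z\theta^\top+\theta\theta^\top$, we compute

$$\mathcal E'=2y\cdot\Delta R'-\langle\Delta W,\Delta K'\rangle-\theta^\top\bar K'\theta-2\theta^\top\Delta K\,\bar Z'.$$

By (4) and (E.2), $\Delta K'=\mathcal M_K\Delta W+O(\chi)$. With $Q=\langle\Delta W,\mathcal M_K\Delta W\rangle\ge0$, this gives

$$\mathcal E'\le-c|y|^2-Q+C\big(\chi+|\bar Z'|D\big)|\theta|+C(\chi+\kappa+\varepsilon^2)|\theta|^2+C\varepsilon^2.\tag{E.3}$$

We claim that

$$|\theta|^2\le C(|y|^2+Q+\chi^2).\tag{E.4}$$

First, $|P\theta|^2\le CQ$. This is trivial in case (I). In case (II), write $P=ww^\top$. Then

$$Q\ge\tfrac12k_1(\theta\cdot w)^2(2\bar Z\cdot w+\theta\cdot w)^2,$$

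where $(\bar Z\cdot w)^2$ is close to $2$ and $(\theta\cdot w)^2\le\mathcal E/k_1$ is small.

Next, (E.2) gives $|(I-P)\Delta R|\le\kappa|\theta|+C\chi$. By the definition of $y$,

$$\big|\theta+\tfrac32B^{-1}P\Delta R\big|\le C(|y|+\kappa|\theta|+\chi).$$

Apply $P$, and use that $PB^{-1}P$ is uniformly positive on the range of $P$. This bounds $|P\Delta R|$, and then $|\theta|$, by $C(|P\theta|+|y|+\kappa|\theta|+\chi)$. For small $\kappa$, (E.4) follows.

Since $\chi\le Cc_0$, inequalities (E.3) and (E.4) give, for small $c_0$ and $\kappa$,

$$\mathcal E'\le-c|\theta|^2+C\big(|\Delta P|^2+(\kappa^2+|\bar Z'|^2)D^2+\varepsilon^2\big).\tag{E.5}$$

**Step 4: propagation.** Identity (D.1) holds for both $K$ and $\bar K$. Subtracting and applying Lemma E.1,

$$|\Delta A'|\le C(|\Delta W|+\kappa D),\qquad|\Delta N|\le|\Delta A|+C(|\Delta W|+\kappa D).\tag{E.6}$$

For $\mathbf K=\wedge^jK$, variation of constants gives

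$$\Delta\mathbf K(s)=\Delta\mathbf K(s_1)\bar{\mathbf K}(s_1)^{-1}\bar{\mathbf K}(s)+\int_{s_1}^s\mathbf K(\tau)\,(\Delta N(\tau))^{(j)}\,\bar{\mathbf K}(\tau)^{-1}\bar{\mathbf K}(s)\,d\tau .$$

Since $\|\mathbf K\|\le2\|\bar{\mathbf K}\|$, estimate (7) with $\gamma=1/10$ yields

$$D(s)\le Ce^{(s-s_1)/10}D(s_1)+C\int_{s_1}^se^{(s-\tau)/10}|\Delta N|\,d\tau.\tag{E.7}$$

**Step 5: closing the estimates.** Write $[u]=\sup_{[s_1,s_*]}|u|/\psi$. We have $|\Delta W|\le C(|\theta|+|\theta|^2)$ and $\Theta\le1$. So the integral of $|\Delta W|$ over an interval of length at most one ending at $\tau$ is at most $C\Theta(\tau)$. Summing a geometric series gives

$$\int_{s_1}^se^{(s-\tau)/10}|\Delta W|\,d\tau\le C[\Theta]\,\psi(s).$$

Integrating (E.5), the last bound of (E.2) and the first bound of (E.6), and using (E.1) and (E.7), we obtain

$$\begin{aligned}
[\Theta]&\le C\big(1+[\Delta P]+\kappa[D]\big),\\
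[\Delta P]&\le1+C\kappa\big([\Theta]+[D]\big),\\
[\Delta A]+[D]&\le C\big(1+[\Theta]+\kappa[D]\big).
\end{aligned}$$

For small $\kappa$, these imply $[\Theta]+[D]\le C$. Together with (E.1), this gives $D+\Theta+\varepsilon\le C\psi\le Ce^{-s_2/5}$. Choose $s_2$ so that the last quantity is below $c_0/2$. By continuity, $s_*=\ell-s_2$. ∎

## F Proof of Theorem 2

Let $V=\operatorname{span}\{e_1\}$ in case (I) and $V=\operatorname{span}\{e_1,(0,w_\infty)\}$ in case (II). Put $p_1=1$ and $p_{j+1}=1+\nu_j$. These objects are unchanged by a time translation of the model solution. They therefore depend only on the gradient and Hessian at $x_0$.

Fix a large $\sigma\ge s_2$ and let $t_\sigma=e^{-\sigma}\eta^{-2}$, which corresponds to $s=\ell-\sigma$. Propositions 1, 2 and 4 give

$$\tfrac12G(t_\sigma)\preccurlyeq G_\infty\preccurlyeq C_\sigma G(t_\sigma),\qquad\eta^2G(t_\sigma)=T\begin{pmatrix}\eta^2\alpha&0\\0&e^{-2\sigma}K^2\end{pmatrix}T^\top.\tag{F.1}$$

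Here $\eta^2\alpha\asymp e^{-\sigma}$ and $|T-I|+D(K,\bar K)\le Ce^{-\sigma/5}$.

**Part 3.** Since $k_j\asymp\bar k_j$ and $\bar K$ is bounded, (F.1) gives

$$\lambda_1(\eta\Gamma^{-1})\asymp1,\qquad\lambda_{j+1}(\eta\Gamma^{-1})\asymp\bar k_j(\ell-\sigma),$$

with constants depending on $\sigma$. Proposition 3 gives the stated exponents.

**Part 1.** Boundedness and the value of the trace follow from Proposition 1. Let $H_*$ be a limit point of $\eta\Gamma^{-1}$. Pass to a subsequence along which the factors in (F.1) also converge.

By Theorem 1 and $k_j\asymp\bar k_j$, the limit of $K$ is zero in case (I). In case (II), it has rank one and lies within $Ce^{-\sigma/5}$ of $k_\infty w_\infty w_\infty^\top$. Thus the range of $\lim\eta^2G(t_\sigma)$ has the same dimension as $V$ and lies within $Ce^{-\sigma/5}$ of it. By (F.1), this is also the range of $H_*$. Since $\sigma$ is arbitrary, $\operatorname{range}H_*=V$.

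**Part 2.** Let $\Pi$ be the orthogonal projector onto $V^\perp$. Part 1 implies

$$\eta^2\sum_t|\Pi g_t|^2\le\operatorname{tr}(\Pi\,\eta^2G_\infty)\to0.\tag{F.2}$$

For $t\ge t_\sigma$, Cauchy–Schwarz and Proposition 1 give $|g_{t+i}-g_t|\le C_\sigma\eta\sqrt i$. If $|\Pi g_t|\ge c$ at such a time, then $|\Pi g_{t+i}|\ge c/2$ for a number of steps of order $\eta^{-2}$. For small $\eta$ this contradicts (F.2). Hence $\sup_{t\ge t_\sigma}|\Pi g_t|\to0$.

For $t\le t_\sigma$, Proposition 4 gives $|\Pi g_t|\le|g_t-g_0|\le Ce^{-\sigma/5}$. Letting $\eta\to0$ and then $\sigma\to\infty$ proves part 2.

**The dimension of $V$.** We can rewrite (6) as

$$\mathcal L=(Z-v)^\top K(Z-v)+\big(2\operatorname{tr}K-v^\top Kv\big)+\tfrac32R^\top B^{-1}R .$$

If $|v|^2\le2$, this is nonnegative, and Step 4 of Appendix C gives case (I).

For the other criterion, the smallest $\nabla^2f(x_0)$-invariant subspace containing $e_1$ has dimension at most $d'$. Its intersection $Y$ with $e_1^\perp$ contains $b$, is invariant under $B$, and has dimension at most $d'-1$. By uniqueness, the model solution is invariant under the orthogonal reflection fixing $Y$. So $\bar K$ preserves $Y$ and $\bar Z\in Y$. By (4),

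$$\big(\log\det\bar K|_Y\big)'=\tfrac12|\bar Z|^2-\dim Y .$$

In case (I), the right side tends to $\frac12|v|^2-\dim Y$. If $|v|^2>2(d'-1)$, this limit is positive, which contradicts the boundedness of $\bar K$. Hence case (II) holds and $\dim V=2$. ∎
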